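\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\NO}{\mathrm{NO}}
\newcommand{\SNO}{\mathrm{SNO}}
\numberwithin{equation}{section}

\title{\textbf{Injective and bijective neural operators\\ that keep the stability of their target}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Injective neural operators are known to be universal approximators. Injectivity, however, does not say how far apart the outputs of two inputs remain, and this is what matters when a network is inverted. We show that the approximating network can inherit both the upper and the lower Lipschitz bound of its target, with no loss in either constant and no differentiability assumption. One hidden layer with one channel suffices, and the activation may be any continuous non-affine function of at most linear growth. For networks with $L^2$ kernels, the lower bound is kept on compact sets for any prescribed finite set of modes. For ReLU, this survives finite-rank implementation. Next, we allow a pointwise linear term. With more output than input channels, every bi-Lipschitz operator is then a limit of networks with the same global bounds. Each of these has an exact left inverse, which is again a one-layer network and obeys the stability bound of the target. With equally many channels the networks can be taken bijective, and the bounds are kept on compact sets, or globally up to a factor of three. Finally, we use degree theory to show that, for Lipschitz activations, the condition on the channels in the global result is necessary at every depth and width.
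\end{abstract}

\section{Introduction}

Neural operators \cite{kovachki} approximate maps between function spaces. Furuya, Puthawala, Lassas and de Hoop \cite[Theorem 1]{FPLH} proved that they remain universal when they are required to be injective: a continuous operator $G^+$ can be approximated to accuracy $\epsilon$ on any compact set by an injective neural operator $G$. One motivation is inverse problems, where injectivity expresses uniqueness.

An inverse problem with noisy data also needs stability. Suppose that
\begin{equation}\label{bilip}
m\|a-a'\|\le\|G^+(a)-G^+(a')\|\le M\|a-a'\|.
\end{equation}
Uniform approximation gives only $\|G(a)-G(a')\|\ge m\|a-a'\|-2\epsilon$, which says nothing about nearby inputs. The construction in \cite{FPLH} separates such inputs by a perturbation that tends to zero with $\epsilon$, and provides no lower bound. We show that $G$ can satisfy \eqref{bilip} with the same $m$ and $M$, however small $\epsilon$ is, and we determine for which numbers of channels this is possible on the whole input space.

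\subsection{Our contribution}

Let $d_{in}$ and $d_{out}$ be the numbers of input and output channels.
\begin{itemize}
\item[(A)] We strengthen \cite[Theorem 1]{FPLH} within its own class of networks and for all $d_{in},d_{out}$ (Theorem~\ref{thm:main}). The injective approximant keeps the Lipschitz bound of the target globally. On the compact set it keeps the lower bound for any prescribed finite set of modes. It has one hidden layer and one channel, and every continuous non-affine activation of at most linear growth is allowed. We also give a finite-rank version (Theorem~\ref{thm:finite}).

\item[(B)] With a pointwise linear term, we remove the restriction to finitely many modes. If $d_{out}>d_{in}$, the bounds \eqref{bilip} are kept on the whole space, and $G$ has an exact $1/m$-Lipschitz left inverse with one hidden layer (Theorem~\ref{thm:wide}). If $d_{out}=d_{in}$, we obtain bijective networks with exact one-layer inverses (Theorem~\ref{thm:square}).

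\item[(C)] We prove that the global bounds cannot in general be kept when $d_{out}\le d_{in}$, for any depth, width and Lipschitz activation (Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Related works}

For unconstrained universality see \cite{kovachki,LLS}, and \cite{CHT} for flow architectures. Injective universality was proved in finite dimensions in \cite{puthawala} and for operators in \cite{FPLH}, which is the closest work to ours. In \cite{FPHL24}, bi-Lipschitz layers of the form identity plus compact are factored into strongly monotone layers and approximated by residual operators. Invertible networks approximate diffeomorphisms \cite{ishikawa}, and bi-Lipschitz maps together with their inverses \cite{JZZ}.

In finite dimensions it is known that the \emph{upper} bound can be kept; see \cite{anil,eckstein}, and \cite{MFS} for vector-valued maps with layerwise constraints. Both bounds are kept in \cite{KT} for gradients of strongly convex functions. In \cite{burman}, stability passes to a surrogate that is $C^1$-close to a finite-dimensional forward map. We know of no earlier theorem that keeps both bounds for arbitrary bi-Lipschitz targets.

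Several of our tools are borrowed. Section~\ref{sec:layer} uses the ridgelet formula \cite{murata,candes,SM}; a neural operator layer is also read as an integral network in \cite[Section 7.3]{sonoda26}. Lemma~\ref{lem:twist} is Nash's twist \cite{nash}, performed in new coordinates. Theorem~\ref{thm:square}(i) uses the extension of embedded discs \cite{palais}. Theorem~\ref{thm:square}(ii) adapts Klee's shear construction \cite{klee} and the outer extensions of \cite{AV,MMMR}. Those extensions increase the distortion, by a factor of at most $3$ in \cite{MMMR}, where rotations at logarithmic speed also appear. The step that avoids any loss in our setting is an average of twists over many separated scales (Lemma~\ref{lem:key}).

\subsection{Networks considered and notation}

Let $D\subset\R^d$ be nonempty, bounded and open, and put $X=L^2(D)^{d_{in}}$ and $Y=L^2(D)^{d_{out}}$. Fix any orthonormal basis $\{\varphi_k\}_{k\ge1}$ of $L^2(D)$. Let $P_n$ be the componentwise orthogonal projection onto $\mathrm{span}\{\varphi_k\}_{k\le n}$, and put $X_n=P_nX$ and $Y_n=P_nY$. Note that $P_n\to I$ uniformly on compact sets.

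When a pair $a,a'$ is understood, we write $\Delta a=a-a'$ and $\Delta F=F(a)-F(a')$. We denote by $\Lip(F)$ and $\lip(F)$ the supremum and the infimum of $\|\Delta F\|/\|\Delta a\|$ over distinct points of the domain of $F$. Our activations act pointwise and belong to
\[
\mathrm A=\Big\{\sigma\in C(\R)\ \Big|\ \sigma\text{ is not affine},\ \sup_t\frac{|\sigma(t)|}{1+|t|}<\infty\Big\}.
\]
By (leaky) ReLU we mean $\sigma(t)=\max(t,0)+\beta\min(t,0)$ with $\beta\ge0$ and $\beta\ne1$.

\begin{definition}[Neural operators]\label{def:no}
Below, the $K_\ell$ are integral operators with matrix-valued kernels in $L^2(D\times D)$, that is, Hilbert--Schmidt operators, and the $b_\ell$ are $L^2$ functions.
\begin{itemize}
\item[(i)] As in \cite{FPLH}, $\NO_2$ consists of the maps
\[
G=K_3\circ(K_2+b_2)\circ\sigma\circ(K_1+b_1)\circ(K_0+b_0).
\]
In its subclass $\NO_{2,N}$, the entries of the kernels lie in $\mathrm{span}\{\varphi_k\otimes\varphi_l\}_{k,l\le N}$, and those of the biases lie in $\mathrm{span}\{\varphi_k\}_{k\le N}$.
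\item[(ii)] The class $\SNO$ of shallow operators with a skip connection consists of the maps
\[
G(a)=Wa+K_0a+b_0+K_2\sigma(K_1a+b_1),
\]
where $W$ is a constant matrix and $K_1a+b_1$ has one channel.
\item[(iii)] A general neural operator is any map built by finitely many sums and compositions from $\sigma$, constant maps, integral operators with $L^2$ kernels, and multiplications by matrix functions that are continuous on $\overline D$.
\end{itemize}
\end{definition}

For (leaky) ReLU we have $\sigma(t)-\sigma(-t)=(1+\beta)t$. The skip connection can then be carried by extra hidden channels, so the members of $\SNO$ are one-layer networks in the sense of \cite[Definition 1]{FPLH}.

\begin{definition}[Profile]
A profile is a $C^\infty$ map between finite-dimensional Euclidean spaces that agrees with an affine map outside a compact set. A profile $F:X_n\to Y$ is understood to take values in a finite-dimensional subspace $Z\subset Y$.
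\end{definition}

\section{Representation by a single neural operator layer}\label{sec:layer}

In this section we show that one layer can realize a profile without disturbing its Lipschitz bounds. This reduces our problem to the construction of profiles.

\subsection{General activation}

Each point of $D$ acts as a neuron, so a single channel contains a continuum of neurons. Smooth maps can therefore be represented exactly.

\begin{proposition}\label{prop:exact}
Let $\sigma\in\mathrm A$. Let $h_j:\R^{k_j}\to\R^{r_j}$ be Schwartz maps, and let $A_j:L^2(D)^p\to\R^{k_j}$ and $B_j:\R^{r_j}\to L^2(D)^q$ be bounded linear maps. Then every finite sum
\[
u\mapsto\sum_jt_jB_jh_j(A_ju),\qquad t_j\in\R,
\]
has the form $K_2\sigma(K_1u+b_1)$ with one hidden channel. For an infinite sequence with $\sup_jk_j<\infty$ and $\sup_j\|A_j\|<\infty$, there are $t_j^*>0$ such that the same holds whenever $|t_j|\le t_j^*$ for all but finitely many $j$.
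\end{proposition}

The proof is in Appendix~\ref{app:exact}. In particular,
\begin{equation}\label{insno}
a\mapsto Wa+\sum_{j=1}^JB_jF_j(A_ja)\quad\text{belongs to }\SNO\text{ whenever the }F_j\text{ are profiles}.
\end{equation}
Finite-rank linear maps and constants are among the permitted summands.

\subsection{ReLU activation}

For ReLU, truncating the kernels produces an error that is small in the global Lipschitz seminorm.

\begin{proposition}\label{prop:trunc}
Let $\sigma$ be (leaky) ReLU, let $F:X_n\to Y$ be a profile, and let $\delta>0$. For all large $N'$ there is $F':X_n\to Y_{N'}$ such that $F'\circ P_n\in\NO_{2,N'}$ and $\|F'(0)-F(0)\|+\Lip(F'-F)\le\delta$.
\end{proposition}

The proof is in Appendix~\ref{app:trunc}.

\section{Global analysis of stability and finite-rank implementation}\label{sec:global}

We first construct profiles that keep the bounds of the target. We then derive the universal approximation theorem and its finite-rank version.

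\subsection{Global analysis}

An upper Lipschitz bound is a convex condition and survives mollification. A lower bound is not a convex condition. The following lemma restores it by using output directions in which the target is almost zero.

\begin{lemma}\label{lem:key}
Let $K\subset X$ be compact, let $0<m<M\le\infty$, and let $G^+:K\to Y$ be continuous with $\Lip(G^+)\le M$. For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, some profile $F:X_n\to Y$ has the following properties.
\begin{itemize}
\item[(a)] $\|F(P_na)-G^+(a)\|\le\epsilon$ for $a\in K$.
\item[(b)] $0<\lip(F)\le\Lip(F)<M$.
\item[(c)] For $a,a'\in K$ and $t=\|P_n(a-a')\|$,
\[
\|F(P_na)-F(P_na')\|^2\ge\min\{\|\Delta G^+\|^2,m^2t^2\}+ct^2.
\]
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:key}, and its idea is as follows. A smooth approximation of $G^+$ separates distant inputs almost as well as $G^+$ does. Adding a small, rapidly oscillating twist makes it separate very close inputs too. An intermediate range of distances remains uncontrolled. We repeat the construction $J$ times, so that the uncontrolled ranges are disjoint, and take the normalized orthogonal sum. Each pair of inputs is then mishandled by at most one of the $J$ summands. A small linear component pays for this loss. All summands are close to $G^+$, so their sum is close to a diagonal copy of $G^+$, which a linear isometry returns to $Y$.

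When the target is bi-Lipschitz on the whole space, the bounds can be kept globally.

\begin{lemma}\label{lem:global}
Let $G^+:X\to Y$ satisfy \eqref{bilip} on $X$, with $0<m<M<\infty$. Let $K\subset X$ be compact and $\epsilon>0$. For all large $n$ there is a profile $F:X_n\to Y$ with $m<\lip(F)\le\Lip(F)<M$ and $\sup_{a\in K}\|F(P_na)-G^+(a)\|\le\epsilon$.
\end{lemma}

The proof is in Appendix~\ref{app:global}.

\subsection{Universal approximation}

\begin{theorem}\label{thm:main}
Let $\sigma\in\mathrm A$, let $K\subset X$ be compact, and let $0<m<M\le\infty$. Let $G^+:K\to Y$ be continuous with $\Lip(G^+)\le M$. For every $\epsilon>0$ and $N\in\mathbb N$ there is $G\in\NO_2$, with one channel in every intermediate space, such that $G:X\to Y$ is injective, $\Lip(G)<M$,
\begin{equation}\label{approx}
\sup_{a\in K}\|G(a)-G^+(a)\|\le\epsilon,
\end{equation}
and
\begin{equation}\label{lowerN}
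\|G(a)-G(a')\|\ge\min\big\{\|G^+(a)-G^+(a')\|,\ m\|P_N(a-a')\|\big\},\qquad a,a'\in K.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. No lower bound on $G^+$ is assumed. If $G^+$ does satisfy \eqref{bilip} on $K$, then the right side of \eqref{lowerN} equals $m\|P_N(a-a')\|$.

\begin{remark}
For $M=\infty$, the only hypothesis on $G^+$ is continuity. The activations allowed in \cite[Theorem 1]{FPLH}, namely ReLU and certain injective functions, all lie in $\mathrm A$. Hence that theorem follows, with its unspecified depth and widths replaced by the smallest possible ones. The activation need not be monotone; for example, $\sigma=\sin$ is allowed. It must be non-affine, since otherwise every network is affine.
\end{remark}

\subsection{Stability-preserving finite-rank approximation}

The finite-rank networks of \cite[Theorem 2]{FPLH} are injective on $X_N$. The next theorem makes this quantitative, with constants that in (ii) depend neither on $N$ nor on $\epsilon$.

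\begin{theorem}\label{thm:finite}
Let $\sigma$ be (leaky) ReLU, and let $K,G^+,m,M,\epsilon,N$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] For all large $N'$ there is $G\in\NO_{2,N'}$ that satisfies \eqref{approx}, \eqref{lowerN}, $\Lip(G)<M$ and $\lip(G|_{X_N})>0$.
\item[(ii)] Suppose that $M<\infty$ and that $G^+$ is defined and satisfies \eqref{bilip} on $X$. For all large $N'$ there is $G\in\NO_{2,N'}$ that satisfies \eqref{approx} and
\[
m\|P_N(a-a')\|\le\|G(a)-G(a')\|\le M\|a-a'\|,\qquad a,a'\in X.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:finite}.

\section{Pointwise terms: bijectivity and inversion}\label{sec:inverse}

An integral operator with an $L^2$ kernel is compact, so it cannot be bounded below on $X$. In this section the pointwise term $W$ carries the high modes. We can then ask for
\begin{equation}\label{lower}
\|G(a)-G(a')\|\ge\min\big\{\|G^+(a)-G^+(a')\|,\ m\|a-a'\|\big\},\qquad a,a'\in K.
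\end{equation}

\subsection{Construction of stable networks and their inverses}

\begin{theorem}\label{thm:wide}
Let $d_{out}>d_{in}$, and let $\sigma,K,G^+,m,M,\epsilon$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] There are Lipschitz maps $G:X\to Y$ and $H:Y\to X$ in $\SNO$ that satisfy \eqref{approx}, \eqref{lower}, $\Lip(G)<M$ and $H\circ G=I$ on $X$.
\item[(ii)] Suppose that $M<\infty$ and that $G^+$ is defined and satisfies \eqref{bilip} on $X$. Then there are $G,H\in\SNO$ that satisfy \eqref{approx} and
\[
m\|a-a'\|\le\|G(a)-G(a')\|\le M\|a-a'\|\qquad\text{for all }a,a'\in X,
\]
together with $H\circ G=I$ on $X$ and $\Lip(H)\le1/m$ on $Y$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:wide}. The bounds \eqref{bilip} pass to limits. So (ii) says that the members of $\SNO$ satisfying \eqref{bilip} have as their closure, under uniform convergence on compact sets, exactly the set of all maps satisfying \eqref{bilip}. It also gives the reconstruction estimate
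\[
\|H(y)-a\|\le\frac{\|y-G^+(a)\|+\epsilon}{m},\qquad a\in K,\ y\in Y.
\]

\begin{theorem}\label{thm:square}
Let $d_{out}=d_{in}$, and let $\sigma,K,G^+,m,M,\epsilon$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(i)] There is a bi-Lipschitz bijection $G:X\to X$ with $G,G^{-1}\in\SNO$ that satisfies \eqref{approx}, \eqref{lower} and $\Lip(G|_K)\le M$.
\item[(ii)] Suppose that $M<\infty$ and that $G^+$ satisfies \eqref{bilip} on $K$. Then there is a bijection $G:X\to X$ with $G,G^{-1}\in\SNO$ that satisfies \eqref{approx} and $m/3\le\lip(G)\le\Lip(G)\le3M$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:square}.

\begin{remark}
Inequality \eqref{lower} also transfers the weaker estimates that occur in ill-posed problems. Suppose that $\|\Delta G^+\|\ge\omega(\|\Delta a\|)$ on $K$, where $\omega(t)/t$ is bounded on $(0,\operatorname{diam}K]$. This covers H\"older stability, $\omega(t)=Ct^\gamma$ with $\gamma\ge1$, and logarithmic stability, $\omega(t)=\exp(-Ct^{-\gamma})$ with $\gamma>0$. Taking $M=\infty$ and $m\ge\sup\omega(t)/t$, we get $\|\Delta G\|\ge\omega(\|\Delta a\|)$ on $K$ with the same $\omega$.
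\end{remark}

\subsection{Surjectivity and the role of the channels}

The numbers $d_{in}$ and $d_{out}$ play no role in injective universality. They do determine whether global stability can be kept.

\begin{theorem}\label{thm:sharp}
Let $\sigma$ be Lipschitz. The following hold for general neural operators $G:X\to Y$.
\begin{itemize}
\item[(i)] If $d_{out}<d_{in}$, then $\inf_{\|a\|=R}\|G(a)-G(-a)\|=0$ for every $R>0$.
\item[(ii)] If $d_{out}=d_{in}$ and $\lip(G)>0$, then $G$ is bijective.
\item[(iii)] Let $d_{out}=d_{in}$ and $0<\alpha<\pi/2$. There are a three-point set $K$ and a map $G^+:X\to X$, satisfying \eqref{bilip} with $m=\sin\alpha$ and $M=1$, such that \eqref{approx} with $\epsilon<1/2$ implies
\[
\Lip(G)\ge\frac{\pi(1-2\epsilon)}{2\alpha+4\epsilon}\,\lip(G).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. Since $\pi/(2\alpha)>1/\sin\alpha$, parts (i) and (iii) show that the conclusion of Theorem~\ref{thm:wide}(ii) fails whenever $d_{out}\le d_{in}$. In particular, some loss in Theorem~\ref{thm:square}(ii) is unavoidable.

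\section{Discussion}

For a stable inverse problem, our results say that imposing the known stability estimate on a surrogate does not obstruct approximation. They are existence results. The bounds hold for the network as a whole and are not certified by the norms of its layers, and we do not estimate the rank $N'$. The exact inverses use kernels that in general have infinite rank.

Two questions remain open when $d_{in}=d_{out}$. We do not know the best constant in Theorem~\ref{thm:square}(ii). Also, the target in Theorem~\ref{thm:sharp}(iii) is not surjective, and we do not know whether the global bounds of a bijective target can always be kept.

\section{Conclusion}

Injective universal approximation can be achieved with one hidden layer while keeping the stability estimates of the target. Networks with $L^2$ kernels keep the lower bound on any finite set of modes. With a pointwise term and a non-affine Lipschitz activation, the global bounds of all bi-Lipschitz targets can be kept if and only if $d_{out}>d_{in}$.

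\begin{thebibliography}{99}
\bibitem{AV} P.~Alestalo and J.~V\"ais\"al\"a. Uniform domains of higher order III. \emph{Ann. Acad. Sci. Fenn. Math.} 22, 1997.
\bibitem{anil} C.~Anil, J.~Lucas and R.~Grosse. Sorting out Lipschitz function approximation. \emph{ICML}, 2019.
\bibitem{burman} E.~Burman, M.~G.~Larson, K.~Larsson and J.~Vallin. Latent inversion of material coefficients from boundary data via finite tests and neural surrogates. arXiv:2609.17137, 2026.
\bibitem{candes} E.~J.~Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.} 6, 1999.
\bibitem{CHT} S.~Chen, J.~He and X.-C.~Tai. Neural flow operators can approximate any operator: abstract frameworks and universal approximations. arXiv:2605.22557, 2026.
\bibitem{deimling} K.~Deimling. \emph{Nonlinear Functional Analysis}. Springer, 1985.
\bibitem{eckstein} S.~Eckstein. Lipschitz neural networks are dense in the set of all Lipschitz functions. arXiv:2009.13881, 2020.
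\bibitem{FPLH} T.~Furuya, M.~Puthawala, M.~Lassas and M.~V.~de Hoop. Globally injective and bijective neural operators. arXiv:2306.03982, 2023.
\bibitem{FPHL24} T.~Furuya, M.~Puthawala, M.~V.~de Hoop and M.~Lassas. Can neural operators always be continuously discretized? arXiv:2412.03393, 2024.
\bibitem{hirsch} M.~W.~Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{ishikawa} I.~Ishikawa, T.~Teshima, K.~Tojo, K.~Oono, M.~Ikeda and M.~Sugiyama. Universal approximation property of invertible neural networks. arXiv:2204.07415, 2022.
\bibitem{JZZ} B.~Jin, Z.~Zhou and J.~Zou. On the approximation of bi-Lipschitz maps by invertible neural networks. \emph{Neural Networks}, 2024.
\bibitem{KT} Y.~Kinoshita and T.~Toyoizumi. A provable control of sensitivity of neural networks through a direct parameterization of the overall bi-Lipschitzness. arXiv:2404.09821, 2024.
\bibitem{klee} V.~L.~Klee. Some topological properties of convex sets. \emph{Trans. Amer. Math. Soc.} 78, 1955.
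\bibitem{kovachki} N.~Kovachki, Z.~Li, B.~Liu, K.~Azizzadenesheli, K.~Bhattacharya, A.~Stuart and A.~Anandkumar. Neural operator: learning maps between function spaces with applications to PDEs. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{LLS} S.~Lanthaler, Z.~Li and A.~M.~Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.
\bibitem{MMMR} S.~Mahabadi, K.~Makarychev, Y.~Makarychev and I.~Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. \emph{STOC}, 2018.
\bibitem{MFS} D.~Murari, T.~Furuya and C.-B.~Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
\bibitem{murata} N.~Murata. An integral representation of functions using three-layered networks and their approximation bounds. \emph{Neural Networks} 9, 1996.
\bibitem{nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60, 1954.
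\bibitem{palais} R.~S.~Palais. Extending diffeomorphisms. \emph{Proc. Amer. Math. Soc.} 11, 1960.
\bibitem{puthawala} M.~Puthawala, K.~Kothari, M.~Lassas, I.~Dokmani\'c and M.~de Hoop. Globally injective ReLU networks. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{sonoda26} S.~Sonoda, L.~Galimberti, Y.~Xu, I.~Ishikawa and M.~Ikeda. Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform. arXiv:2610.24293, 2026.
\bibitem{SM} S.~Sonoda and N.~Murata. Neural network with unbounded activation functions is universal approximator. \emph{Appl. Comput. Harmon. Anal.} 43, 2017.
\bibitem{valentine} F.~A.~Valentine. A Lipschitz condition preserving extension for a vector function. \emph{Amer. J. Math.} 67, 1945.
\end{thebibliography}

\appendix
\part*{Appendix}

We write $|\cdot|$ for Euclidean norms and $B_R$ for the closed ball of radius $R$ about the origin. We use Kirszbraun's theorem in the following form \cite{valentine}: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

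We also use logarithmic cutoffs. Fix a smooth $\kappa:\R\to[0,1]$ with $\kappa=1$ on $(-\infty,0]$, $\kappa=0$ on $[2,\infty)$ and $|\kappa'|\le1$. Put $\kappa_{r,\delta}(t)=\kappa(\delta\log(t/r))$ and $\kappa_{r,\delta}(0)=1$. This function equals $1$ on $[0,r]$, vanishes for $t\ge re^{2/\delta}$, and satisfies $|\kappa_{r,\delta}'(t)|\le\delta/t$. If $F$ is Lipschitz on a Euclidean space and $r\ge1$, the product rule gives
\begin{equation}\label{cutoff}
\Lip\big(\kappa_{r,\delta}(|\cdot|)F\big)\le\Lip(F)+\delta\big(\Lip(F)+|F(0)|\big).\tag{$*$}
\end{equation}

\section{Details of Section~\ref{sec:layer}}

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

\begin{proof}
We first derive the ridgelet formula in the form we need. For every Schwartz map $h:\R^k\to\R^r$ there is a Schwartz map $\gamma:\R^{k+1}\to\R^r$ such that
\begin{equation}\label{ridgelet}
h(x)=\int_{\R^{k+1}}\gamma(\theta)\,\sigma\big(\theta\cdot(x,1)\big)\,d\theta,\qquad x\in\R^k.
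\end{equation}
Use the convention $\hat h(\xi)=\int h(x)e^{-\mathrm i\xi\cdot x}dx$. The tempered distribution $\sigma$ is not a polynomial, so its Fourier transform is not supported in $\{0\}$. Hence there is $\chi\in C_c^\infty(\R\setminus\{0\};\mathbb C)$ with $\int\sigma\hat\chi=1$. For $\theta=(w,b)$, set
\[
\gamma(w,b)=(2\pi)^{-k}\int_\R\chi(\xi)|\xi|^k\hat h(\xi w)e^{-\mathrm i\xi b}\,d\xi.
\]
Since $\chi$ has compact support away from zero, $\chi(\xi)|\xi|^k\hat h(\xi w)$ is Schwartz in $(w,\xi)$. Thus $\gamma$ is Schwartz. Fourier inversion gives
\[
\int_{\R^k}\gamma(w,t-w\cdot x)\,dw=h(x)\hat\chi(t).
\]
Multiplying by $\sigma(t)$ and integrating in $t$ yields \eqref{ridgelet}; the integrals converge absolutely. We may replace $\gamma$ by its real part.

Now partition $D$ into sets $D_j$ of positive measure. Let $\varrho_j$ be the probability density on $\R^{k_j+1}$ proportional to $(1+|\theta|)^{-k_j-4}$. It has a finite second moment. Normalized Lebesgue measure on $D_j$ has no atoms, so some measurable $\theta_j=(w_j,\beta_j):D_j\to\R^{k_j+1}$ has law $\varrho_j$. Let $\gamma_j$ represent $h_j$ as in \eqref{ridgelet}, and put $c_j=|D_j|^{-1}(\gamma_j/\varrho_j)\circ\theta_j$. Then $c_j$ is bounded and
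\begin{equation}\label{onD}
h_j(x)=\int_{D_j}c_j(y)\,\sigma\big(\theta_j(y)\cdot(x,1)\big)\,dy.
\end{equation}
For $y\in D_j$ define $K_1u(y)=w_j(y)\cdot A_ju$ and $b_1(y)=\beta_j(y)$, and put
\[
K_2v=\sum_jt_jB_j\int_{D_j}c_j(y)v(y)\,dy.
\]
We have $\|K_1\|_{HS}^2+\|b_1\|^2\le C\sum_j|D_j|<\infty$ and $\|K_2\|_{HS}\le\sum_j|t_j|\|B_j\|\|c_j\|_{L^2}$. So it suffices to take $t_j^*=2^{-j}(1+\|B_j\|\|c_j\|_{L^2})^{-1}$. The required identity follows from \eqref{onD}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:trunc}}\label{app:trunc}

\begin{proof}
Identify $X_n$ with $\R^k$, and let $\varpi$ be the standard Gaussian density on $\R^{k+1}$. The symmetry $\theta\mapsto-\theta$ gives
\[
\int\theta\,\sigma(\theta\cdot z)\varpi(\theta)\,d\theta=\tfrac12(1+\beta)z.
\]
Thus affine maps, and hence all profiles, have the form \eqref{ridgelet} with $\gamma$ Schwartz. As in \eqref{onD}, we obtain
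\[
F(x)=\int_Dc(y)\,\sigma\big(\theta(y)\cdot(x,1)\big)\,dy,
\]
where $c\in L^2(D;Y)$, $\theta\in L^2(D)^{k+1}$, and the law of $\theta$ has a rotation-invariant density.

Put $\theta'=P_{N'}\theta$. Regard $c$ as an element of $L^2(D\times D)^{d_{out}}$, and let $c'$ be its componentwise projection onto $\mathrm{span}\{\varphi_i\otimes\varphi_l\}_{i,l\le N'}$. Define $F'$ by the same integral with $c'$ and $\theta'$. For $N'\ge n$ we have $F'\circ P_n\in\NO_{2,N'}$, with $K_0$ and $K_3$ equal to $P_{N'}$. As $N'\to\infty$, we have $c'\to c$ and $\theta'\to\theta$ in $L^2$, so $F'(0)\to F(0)$.

Let $\dot\sigma$ equal $1$ on $(0,\infty)$ and $\beta$ on $(-\infty,0]$. It is invariant under positive dilations. Integrating along segments therefore gives
\begin{align*}
\Lip(F'-F)&\le\sup_{|z|=1}\int_D\big\|\dot\sigma(\theta'\cdot z)\,c'\otimes\theta'-\dot\sigma(\theta\cdot z)\,c\otimes\theta\big\|\,dy\\
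&\le(1+\beta)\Big(\|c'\otimes\theta'-c\otimes\theta\|_{L^1}+\sup_{|z|=1}\int_{S_z}\|c\|\,|\theta|\,dy\Big),
\end{align*}
where $S_z=\{y:|\theta\cdot z|\le|\theta-\theta'|\}$. Here we used that $\theta\cdot z$ and $\theta'\cdot z$ have the same sign outside $S_z$.

The first term tends to zero by the Cauchy--Schwarz inequality. For every $s>0$,
\[
|S_z|\le|\{|\theta\cdot z|\le s\}|+s^{-2}\|\theta-\theta'\|_{L^2}^2.
\]
The first summand is independent of the unit vector $z$ and tends to zero with $s$. Hence $\sup_z|S_z|\to0$. Since $\|c\|\,|\theta|$ is integrable, the second term also tends to zero.
\end{proof}

\section{Details of Section~\ref{sec:global}}

\subsection{Approximation at one scale}

\begin{lemma}\label{lem:smooth}
Let $K\subset X$ be compact, let $f:K\to Y$ be continuous with $\Lip(f)\le M\le\infty$, and let $\eta>0$. For all large $n$ there is a smooth $g:X_n\to Y_n$, constant outside a compact set, with $\Lip(g)\le M$ and $\|g(P_na)-f(a)\|\le\eta$ on $K$.
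\end{lemma}

\begin{proof}
Choose $l$ with $\|P_lf-f\|\le\eta/3$ on $K$. Extend $P_lf$ to a continuous $\tilde f:X\to Y_l$ with $\Lip(\tilde f)\le M$, by Kirszbraun's theorem if $M<\infty$ and by Tietze's theorem otherwise. By continuity of $\tilde f$ and compactness of $K$, we have $\|\tilde f(P_na)-\tilde f(a)\|\le\eta/3$ on $K$ for all large $n\ge l$.

Let $K\subset B_R$. The radial map $\rho(x)=x\min\{1,(2R/|x|-1)_+\}$ of $X_n$ is $1$-Lipschitz, is the identity on $B_R$, and vanishes outside $B_{2R}$. A sufficiently fine mollification of $\tilde f\circ\rho$ is the required $g$.
\end{proof}

\begin{lemma}\label{lem:twist}
Let $0<m<\lambda<M\le\infty$ and $0<2\delta<\lambda^2-m^2$. Let $g:\R^k\to\R^r$ be smooth and constant outside a compact set, with $\Lip(g)\le M$. For all $R,\eta>0$ there are $s>0$ and a smooth, compactly supported map $\Phi$ from $\R^k$ to a Euclidean space such that $|\Phi|\le\eta$ and $T=(g,\Phi)$ satisfies
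\[
\Lip(T)^2\le M^2+2\delta,\qquad|T(x)-T(x')|\ge m|x-x'|\quad\text{if }x\in B_R,\ |x-x'|\le s.
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\max\{\lambda,\Lip(g)\}$, which is finite and at most $M$. The matrix $S(x)=\Lambda^2I-Dg(x)^TDg(x)$ is positive semidefinite. Choose finitely many real functions $\psi_i\in C_c^\infty(\R^k)$ and points $x_i$ such that $\sum_i\psi_i^2\le1$, with equality on $B_R$, and $\|S(x)-S(x_i)\|\le\delta$ on the support of $\psi_i$. Write $S(x_i)=\sum_{l=1}^k\xi_{il}\xi_{il}^T$. Identifying $\mathbb C$ with $\R^2$, define
\[
\Phi(x)=\big(\omega^{-1}\psi_i(x)e^{\mathrm i\omega\,\xi_{il}\cdot x}\big)_{i,l}.
\]
For a unit vector $v$,
\[
|D\Phi(x)v|^2=\sum_i\psi_i(x)^2\,v^TS(x_i)v+k\omega^{-2}\sum_i(D\psi_i(x)v)^2.
\]
Take $\omega$ so large that $|\Phi|\le\eta$ and the last term is at most $\delta$. Then $|DT(x)v|^2$ differs by at most $2\delta$ from
\[
|Dg(x)v|^2+\Big(\sum_i\psi_i(x)^2\Big)v^TS(x)v.
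\]
This quantity is at most $\Lambda^2$ everywhere, which proves the upper bound. It equals $\Lambda^2$ on $B_R$, so there $|DT(x)v|^2\ge\lambda^2-2\delta>m^2$. Uniform continuity of $DT$ provides $s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
Fix $\lambda\in(m,M)$ and $R\ge1$ with $\|a\|,\|G^+(a)\|\le R$ on $K$. Choose $\tau\in(0,1)$ with $\sqrt\tau(1+\lambda)R\le\epsilon/2$, and put $c=\tau(\lambda^2-m^2)/2$. Then choose $\delta>0$ and $J\in\mathbb N$ such that
\begin{equation}\label{params}
2\delta<\lambda^2-m^2,\qquad2\delta<\tau(M^2-\lambda^2),\qquad4m\delta+m^2/J\le c.
\end{equation}

\emph{Step 1: separated scales.} Put $\eta_1=\epsilon/6$. Given $\eta_j$, Lemma~\ref{lem:smooth} provides $n_j$ and $g_j:X_{n_j}\to Y_{n_j}$ with
\[
\|g_j(P_{n_j}a)-G^+(a)\|\le\eta_j,\qquad\lambda\|a-P_{n_j}a\|\le\eta_j\qquad(a\in K).
\]
Lemma~\ref{lem:twist}, applied to $g_j$, provides $s_j$ and $\Phi_j$ with $|\Phi_j|\le\eta_j$. Decrease $s_j$ so that $s_j<\eta_j/\delta$, and put $\eta_{j+1}=\delta s_j$. The $\eta_j$ decrease, and the intervals $I_j=(s_j,\eta_j/\delta)$, $1\le j\le J$, are pairwise disjoint.

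Let $l=\max_jn_j$ and take any $n\ge l$. On $X_n$ define
\[
T_j(x)=\big(g_j(P_{n_j}x),\ \Phi_j(P_{n_j}x),\ \lambda(x-P_{n_j}x)\big).
\]
These maps are smooth and Lipschitz, with $\Lip(T_j)^2\le M^2+2\delta$.

\emph{Step 2: averaging.} Let $a,a'\in K$, $x=P_na$, $x'=P_na'$ and $t=|x-x'|$. Property (c) is trivial for $t=0$, so assume $t>0$ and put $\mu=\min\{\|\Delta G^+\|/t,m\}$.

If $t\le s_j$, then Lemma~\ref{lem:twist} and $\lambda>m$ give $|\Delta T_j|\ge mt$. If $t\ge\eta_j/\delta$, then the first component of $T_j$ gives
\[
|\Delta T_j|\ge\|\Delta G^+\|-2\eta_j\ge(\mu-2\delta)t.
\]
In both cases $|\Delta T_j|^2\ge(\mu^2-4m\delta)t^2$; note that the right side is negative when $\mu<2\delta$. The number $t$ lies in at most one $I_j$. By \eqref{params},
\begin{equation}\label{average}
\frac1J\sum_{j=1}^J|\Delta T_j|^2\ge\Big(\mu^2-4m\delta-\frac{m^2}J\Big)t^2\ge(\mu^2-c)t^2.
\end{equation}

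\emph{Step 3: removing the loss.} Define the profile
\[
T(x)=\Big(\sqrt{\tfrac{1-\tau}J}\;\kappa_{R,\delta'}(|x|)\,\big(T_1(x),\dots,T_J(x)\big),\ \sqrt\tau\,\lambda x\Big).
\]
Its last component gives $\lip(T)\ge\sqrt\tau\lambda$. If $M<\infty$, then $(1-\tau)(M^2+2\delta)+\tau\lambda^2<M^2$ by \eqref{params}, so \eqref{cutoff} gives $\Lip(T)<M$ for small $\delta'$. If $M=\infty$, this is automatic. The cutoff equals $1$ on $P_nK$, so \eqref{average} gives
\[
|\Delta T|^2\ge\big((1-\tau)(\mu^2-c)+\tau\lambda^2\big)t^2\ge\big(\mu^2-c+\tau(\lambda^2-m^2)\big)t^2=(\mu^2+c)t^2.
\]
Thus $T$ has properties (b) and (c).

\emph{Step 4: returning to $Y$.} Listing the components $g_j$ first, regard $T$ as a map into $(Y_l)^J\oplus\R^p$ for some $p$. The map $(J^{-1/2}(y,\dots,y),0)\mapsto y$ is a linear isometry from a subspace of this space onto $Y_l$. Since $Y$ is infinite-dimensional, it extends to a linear isometry $\iota:(Y_l)^J\oplus\R^p\to Y$. The profile $F=\iota\circ T$ again has properties (b) and (c).

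Let $a\in K$ and $y=P_lG^+(a)$. As $g_j$ takes values in $Y_l$, we have $\|g_j(P_{n_j}a)-y\|\le\eta_1$ and $\|y-G^+(a)\|\le\eta_1$. The other two components of $T_j(P_na)$ each have norm at most $\eta_1$. Therefore
\[
\|F(P_na)-\sqrt{1-\tau}\,y\|^2\le3\eta_1^2+\tau\lambda^2R^2.
\]
Using $1-\sqrt{1-\tau}\le\sqrt\tau$, we conclude that
\[
\|F(P_na)-G^+(a)\|\le3\eta_1+\sqrt\tau(1+\lambda)R\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:global}}\label{app:global}

\begin{proof}
Fix $\lambda\in(m,M)$ and $R>0$ with $K\subset B_R$. Take any $n$ with $M\|a-P_na\|\le\epsilon/3$ on $K$. Choose $\alpha_0\in(0,\pi/2)$ with $MR\alpha_0\le\epsilon/3$, and define $m_1,M_1>0$ by
\[
m_1^2=m^2\cos^2\alpha_0+\lambda^2\sin^2\alpha_0,\qquad M_1^2=M^2\cos^2\alpha_0+\lambda^2\sin^2\alpha_0.
\]
Then $m<m_1<\lambda<M_1<M$. Choose $\delta>0$ with $m_1-2M\delta>m$ and $M_1+2M\delta<M$, and put $R'=Re^{2/\delta}$.

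Apply Lemma~\ref{lem:key} to $G^+$ on the compact set $X_n\cap B_{R'}$, with an index at least $n$, and restrict the resulting profile to $X_n$. This gives a smooth $F_0:X_n\to Z_0\subset Y$, with $Z_0$ finite-dimensional and $\Lip(F_0)\le M$. On $B_{R'}$ it satisfies $\|F_0-G^+\|\le\epsilon/3$ and $\|\Delta F_0\|\ge m|\Delta x|$.

Let $\iota:X_n\to Z_0^\perp$ be a linear isometry. Put $F_1=F_0-F_0(0)$ and
\[
\alpha(x)=\tfrac\pi2-\big(\tfrac\pi2-\alpha_0\big)\kappa_{R,\delta}(|x|),\qquad
F(x)=F_0(0)+\cos\alpha(x)\,F_1(x)+\lambda\sin\alpha(x)\,\iota x.
\]
The map $F$ is affine outside $B_{R'}$, so it is a profile. On $B_R$ we have $\|F-F_0\|\le MR\alpha_0\le\epsilon/3$, and the approximation bound follows.

Let $|x'|\le|x|$, and write
\[
F(x)-F(x')=\big[\cos\alpha(x)\,\Delta F_1+\lambda\sin\alpha(x)\,\iota\Delta x\big]+e.
\]
The bracket has norm between $m_1|\Delta x|$ and $M_1|\Delta x|$. Indeed, its two terms are orthogonal and $\alpha_0\le\alpha(x)\le\pi/2$, and either both points lie in $B_{R'}$ or $\alpha(x)=\pi/2$. The remainder is
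\[
e=\big(\cos\alpha(x)-\cos\alpha(x')\big)F_1(x')+\lambda\big(\sin\alpha(x)-\sin\alpha(x')\big)\iota x'.
\]
It vanishes if $x'=0$, and otherwise
\[
\|e\|\le M|x'|\,|\alpha(x)-\alpha(x')|\le2M\delta\,|x'|\log\frac{|x|}{|x'|}\le2M\delta|\Delta x|.
\]
The choice of $\delta$ gives $m<\lip(F)\le\Lip(F)<M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Take $F:X_n\to Z$ from Lemma~\ref{lem:key}, with $n\ge N$ and accuracy $\epsilon/2$. By \eqref{cutoff}, there is $F_c\in C_c^\infty(X_n;Z)$ that equals $F$ on $P_nK$ and has $\Lip(F_c)<M$.

Let $\{e_j\}$ be an orthonormal basis of $X$ that begins with a basis of $X_n$. Let $\{y_i\}$ be an orthonormal basis of $Y$ that begins with a basis $y_1,\dots,y_r$ of $Z$. Define Hilbert--Schmidt operators $K_0:X\to L^2(D)$ and $K_3:L^2(D)\to Y$ by $K_0e_j=2^{-j}\varphi_j$ and $K_3\varphi_i=2^{-i}y_i$. With $s_j(a)=\langle K_0a,\varphi_j\rangle$ and $t_j>0$, put
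\[
G(a)=F_c(P_na)+\sum_{j\ge1}t_je^{-s_j(a)^2}\big(y_{r+2j-1}+s_j(a)\,y_{r+2j}\big).
\]
The vector $P_na$ is a bounded linear function of $K_0a$, and each $y_i$ lies in the range of $K_3$. The map $s\mapsto(e^{-s^2},se^{-s^2})$ is Schwartz. For sufficiently small $t_j$, Proposition~\ref{prop:exact} therefore gives
\[
G(a)=K_3K_2\sigma(K_1K_0a+b_1),
\]
with one channel in every intermediate space.

The series has supremum norm and Lipschitz constant at most $C\sum_jt_j$. Decreasing the $t_j$ gives \eqref{approx} and $\Lip(G)<M$. The series takes values in $Z^\perp$, so $\|\Delta G\|\ge\|F(P_na)-F(P_na')\|$ on $K$. Now \eqref{lowerN} follows from Lemma~\ref{lem:key}(c) and $n\ge N$.

Finally, the ratio of the coefficients of $y_{r+2j}$ and $y_{r+2j-1}$ in $G(a)$ is $s_j(a)=2^{-j}\langle a,e_j\rangle$. Thus $G(a)$ determines $a$, for every $a\in X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

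\begin{proof}
Take $F$ from Lemma~\ref{lem:key} in case (i) and from Lemma~\ref{lem:global} in case (ii), with $n\ge N$ and accuracy $\epsilon/2$. Put $G=F'\circ P_n$, with $F'$ from Proposition~\ref{prop:trunc}. For small $\delta$ we have \eqref{approx}, and $F'$ satisfies the same strict bounds on $\lip$ and $\Lip$ as $F$. This proves everything except \eqref{lowerN} in case (i).

For that inequality, let $t$ and $\mu\in[0,m]$ be as in Step 2 of Appendix~\ref{app:key}, and require also $\delta\le\sqrt{m^2+c}-m$. The function $\mu\mapsto\sqrt{\mu^2+c}-\mu$ is decreasing, so
\[
\|\Delta G\|\ge\big(\sqrt{\mu^2+c}-\delta\big)t\ge\mu t.\qedhere
\]
\end{proof}

\section{Details of Section~\ref{sec:inverse}}

Fix $\lambda\in(m,M)$. If $F$ is given by Lemma~\ref{lem:key} and $c_1=\min\{c,\lambda^2-m^2\}$, then for $a,a'\in K$,
\begin{equation}\label{tail}
\|F(P_na)-F(P_na')\|^2+\lambda^2\|(I-P_n)\Delta a\|^2\ge\min\{\|\Delta G^+\|^2,m^2\|\Delta a\|^2\}+c_1\|\Delta a\|^2.
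\end{equation}
We also use the following elementary fact. Given two subspaces of a Hilbert space with the same finite dimension, some orthogonal operator $U$ maps the first onto the second and is the identity on the orthogonal complement of their sum. In particular, $U-I$ has finite rank.

\subsection{Proof of Theorem~\ref{thm:wide}}\label{app:wide}

\begin{lemma}\label{lem:left}
Let $F:E\to Z$ be a profile with $\lip(F)>m>0$. There is a profile $h:Z\to E$ with $h\circ F=I$ and $\Lip(h)\le1/m$.
\end{lemma}

\begin{proof}
After a translation of $Z$, the map $F$ equals a linear map $L$ outside a compact set. Then $\lip(L)\ge\lip(F)$, so the pseudoinverse $L^\dagger$ has norm at most $1/\lip(F)$. The set $\Sigma=F(E)$ is a closed, smoothly embedded submanifold. Outside some ball $B_R$, $R\ge1$, it coincides with the range of $L$, and there $F^{-1}=L^\dagger$. Fix $\ell$ with $1/\lip(F)<\ell<1/m$.

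Let $h_0:Z\to E$ be a Kirszbraun extension of $F^{-1}$, and put
\[
h_1(y)=\kappa_{R,\delta}(|y|)h_0(y)+\big(1-\kappa_{R,\delta}(|y|)\big)L^\dagger y.
\]
Since $|h_0(y)-L^\dagger y|\le C|y|$ for $|y|\ge R$, the product rule gives $\Lip(h_1)\le1/\lip(F)+C\delta$. Take $\delta$ so small that $\Lip(h_1)\le\ell$ and $(1+2\delta)\ell\le1/m$. The map $h_1$ equals $F^{-1}$ on $\Sigma$ and $L^\dagger$ outside a compact set. It remains to smooth it without changing it on $\Sigma$.

Put $\rho=\operatorname{dist}(\cdot,\Sigma)$. As $\Sigma$ is flat outside a compact set, it has a tubular neighborhood $\{\rho<t_0\}$ of uniform width \cite[Chapter 4]{hirsch}. On this set the nearest-point projection $\pi$ onto $\Sigma$ is smooth, and $\rho$ is smooth off $\Sigma$. At points of $\Sigma$, the derivative $D\pi$ is the orthogonal projection onto the tangent space. After decreasing $t_0$, the smooth map $p=F^{-1}\circ\pi$ therefore satisfies $\|Dp\|\le\ell$ on $\{\rho<t_0\}$.

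Choose $r>0$ with $re^{2/\delta}<t_0$. Let $h_2$ be the convolution of $h_1$ with a radial mollifier supported in $B_r$, and put
\[
h=\kappa_{r,\delta}(\rho)\,p+\big(1-\kappa_{r,\delta}(\rho)\big)h_2.
\]
This map is smooth, equals $F^{-1}$ on $\Sigma$, and equals $L^\dagger$ outside a compact set. Where the cutoff varies we have $\rho\ge r$, and hence
\[
|p-h_2|\le|h_1\circ\pi-h_1|+|h_1-h_2|\le\ell\rho+\ell r\le2\ell\rho.
\]
The gradient of the cutoff has norm at most $\delta/\rho$. Thus $\|Dh\|\le\ell+2\delta\ell\le1/m$ everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
Take $F:X_n\to Z$ with accuracy $\epsilon/2$, from Lemma~\ref{lem:key} in case (i) and from Lemma~\ref{lem:global} in case (ii). Take $n$ so large that $\lambda\|(I-P_n)a\|\le\epsilon/2$ on $K$.

Let $W:X\to Y$ append $d_{out}-d_{in}$ zero channels. The space $(WX)^\perp$ is infinite-dimensional, so it contains a subspace $Z'$ with $\dim Z'=\dim Z$. Choose $U$ as above with $UZ'=Z$. Then $V=UW$ is an isometry of $X$ into $Z^\perp$, and $V-W$ has finite rank. Define
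\[
G(a)=F(P_na)+\lambda V(I-P_n)a.
\]
This map satisfies \eqref{approx}, and $G\in\SNO$ by \eqref{insno}. By orthogonality,
\[
\|\Delta G\|^2=\|F(P_na)-F(P_na')\|^2+\lambda^2\|(I-P_n)\Delta a\|^2,\qquad a,a'\in X.
\]
This identity gives $\Lip(G)<M$. It also gives \eqref{lower} in case (i), by \eqref{tail}, and $\lip(G)>m$ in case (ii).

Let $h$ be given by Lemma~\ref{lem:left}, with $\lip(F)/2$ in place of $m$ in case (i). Let $P_Z$ be the orthogonal projection onto $Z$, and put
\[
H(y)=h(P_Zy)+\lambda^{-1}(I-P_n)V^*y.
\]
Again $H\in\SNO$. Since $V^*V=I$, $P_ZV=0$ and $V^*P_Z=0$, we have $H\circ G=I$. The two terms of $H$ are orthogonal, and $\|P_Zy\|^2+\|V^*y\|^2\le\|y\|^2$. Hence $\Lip(H)\le\max\{\Lip(h),1/\lambda\}$, which is at most $1/m$ in case (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:square}}\label{app:square}

\begin{proof}[Proof of (i)]
Take $F:X_n\to Z$ from Lemma~\ref{lem:key} with accuracy $\epsilon/2$, and with $\lambda\|(I-P_n)a\|\le\epsilon/2$ on $K$. Let $K\subset B_R$ and $q=\dim Z-\dim X_n$.

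The map $F$ is an immersion. Its normal bundle is trivial, because $X_n$ is contractible \cite[Chapter 4]{hirsch}. So there are linear isometries $\nu(x):\R^q\to Z$, depending smoothly on $x$, whose ranges are orthogonal to the range of $DF(x)$. For $0<\rho\le1$, define
\[
\Psi(x,y)=F(x)+\lambda\nu(x)y\qquad\text{on }\Omega=\{|x|<R+1\}\times\{|y|<\rho\}.
\]
We have $\Delta\Psi=\Delta F+\lambda\nu(x)\Delta y+\lambda(\nu(x)-\nu(x'))y'$. The last term has norm at most $C\rho|\Delta x|$. Taylor's formula and the orthogonality give
\[
|\langle\Delta F,\nu(x)\Delta y\rangle|\le C|\Delta x|^2|\Delta y|\le2C\rho|\Delta x|^2.
\]
Hence, with $C'$ independent of $\rho$,
\begin{equation}\label{tube}
\big|\,|\Delta\Psi|^2-|\Delta F|^2-\lambda^2|\Delta y|^2\big|\le C'\rho\,\big(|\Delta x|^2+|\Delta y|^2\big).
\end{equation}
Fix $\rho$ so small that $C'\rho$ is less than each of $c_1$, $\lip(F)^2$, $\lambda^2$ and $M^2-\max\{\Lip(F),\lambda\}^2$. Then $\Psi$ is bi-Lipschitz, so it is a diffeomorphism onto an open subset of $Z$.

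We now extend $\Psi$ from $\Omega'=\{|x|\le R\}\times\{|y|\le\rho/2\}$. The maps $\Psi_t(z)=(\Psi(tz)-\Psi(0))/t$ for $0<t\le1$, together with $\Psi_0=D\Psi(0)$, form a smooth family of open embeddings of $\Omega$. Their velocity field is defined on the relatively open subset $\{(t,\Psi_t(z)):z\in\Omega\}$ of $[0,1]\times Z$. Multiply it by a smooth cutoff that has compact support in this subset and equals $1$ on the track of $\Omega'$. The time-one map $\Theta$ of the resulting field is a diffeomorphism of $Z$. It is the identity outside a compact set, and $\Theta\circ\Psi_0=\Psi_1$ on $\Omega'$. Thus
\[
\tilde\Psi=\Psi(0)+\Theta\circ D\Psi(0):X_n\times\R^q\to Z
\]
is a bijection that agrees with $\Psi$ on $\Omega'$, and both $\tilde\Psi$ and its inverse are profiles.

Choose $n'\ge n$ with $\|(I-P_{n'})a\|\le\rho/2$ on $K$. Identify $\R^q$ isometrically with a subspace of $X_{n'}^\perp$, and put $E=X_n\oplus\R^q\subset X$. Then $P_EK\subset\Omega'$. Choose $U$ as above with $UE=Z$, and define
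\[
G(a)=\tilde\Psi(P_Ea)+\lambda U(I-P_E)a.
\]
This is a bijection, with inverse
\[
G^{-1}(u)=\tilde\Psi^{-1}(P_Zu)+\lambda^{-1}U^{-1}(I-P_Z)u.
\]
Both maps are Lipschitz, and both lie in $\SNO$ by \eqref{insno}.

For $a\in K$ we have $\|G(a)-F(P_na)\|=\lambda\|(I-P_n)a\|$, which gives \eqref{approx}. For $a,a'\in K$, inequality \eqref{tube} shows that $\|\Delta G\|^2$ differs from the left side of \eqref{tail} by at most $C'\rho\|\Delta a\|^2$. By the choice of $\rho$, we obtain \eqref{lower} and $\Lip(G|_K)\le M$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\eta>0$. Apply Lemma~\ref{lem:smooth} to $G^+$ on $K$ and to its inverse on $G^+(K)$. For large $n$ we obtain smooth maps $f,g:X_n\to X_n$, equal to constants $f_\infty,g_\infty$ outside a compact set, with $\Lip(f)\le M$ and $\Lip(g)\le1/m$. For $a\in K$ we may assume that
\[
\|f(P_na)-G^+(a)\|\le\eta,\qquad\|g(P_nG^+(a))-a\|\le\eta,\qquad\|(I-P_n)a\|\le\eta.
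\]
Identify $X_{2n}\ominus X_n$ isometrically with $X_n$, and write $a=(x,y,z)\in X_n\oplus X_n\oplus X_{2n}^\perp$. Define $G(a)=(u,v,Mz)$, where
\[
u=f(x)+My,\qquad v=m\big(x-g(u)\big).
\]
This is a bijection, since the equations are solved by
\[
x=g(u)+v/m,\qquad y=\big(u-f(x)\big)/M.
\]
The formulas give
\begin{align*}
|\Delta u|&\le M(|\Delta x|+|\Delta y|),&|\Delta v|&\le M(2|\Delta x|+|\Delta y|),\\
|\Delta x|&\le(|\Delta u|+|\Delta v|)/m,&|\Delta y|&\le(2|\Delta u|+|\Delta v|)/m.
\end{align*}
Hence $\Lip(G)\le\sqrt7M$ and $\Lip(G^{-1})\le\sqrt7/m$.

For $a\in K$ we have $\|u-G^+(a)\|\le(1+M)\eta$, $|v|\le(1+M+m)\eta$ and $\|Mz\|\le M\eta$. So \eqref{approx} holds for small $\eta$.

Finally, $g(f(x)+My)-g(f_\infty+My)$ is smooth and compactly supported in $(x,y)$. Likewise, $f(g(u)+v/m)-f(g_\infty+v/m)$ is smooth and compactly supported in $(u,v)$. Thus $G$ and $G^{-1}$ both have the form \eqref{insno}.
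\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We use two classical results \cite[Section 4]{deimling}. By Borsuk's theorem, an odd continuous map from a ball $B_R\subset\R^p$ to $\R^p$ with no zero on the boundary has odd degree at $0$. By the Borsuk--Ulam theorem, a continuous map from $\partial B_R\subset\R^p$ to $\R^{p'}$, $p'<p$, takes the same value at some pair of antipodal points.

\begin{proof}
Partition $D$ by the dyadic cubes of side $2^{-k}$, discarding cells of measure zero. Let $E_k$ be componentwise averaging over the cells. These are finite-rank orthogonal projections that converge strongly to $I$. We claim that, for every general neural operator $G$ and every $R>0$,
\begin{equation}\label{cell}
\eta_k(G,R):=\sup\{\|(I-E_k)G(a)\|:a=E_ka,\ \|a\|\le R\}\to0.
\end{equation}
For $\sigma$ this quantity is zero. It tends to zero for constant maps and for compact linear operators by strong convergence. For multiplication operators it tends to zero by uniform continuity on $\overline D$. The property is preserved under sums. All maps involved are Lipschitz, and
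\[
\eta_k(G_2\circ G_1,R)\le\eta_k(G_2,R')+\Lip(G_2)\,\eta_k(G_1,R),\qquad R'=\sup_{B_R}\|G_1\|,
\]
so it is also preserved under composition. This proves \eqref{cell}. Write $\eta_k=\eta_k(G,R)$ and $G_k=E_kG:E_kX\to E_kY$.

\medskip\noindent
(i) Here $\dim E_kY<\dim E_kX$. So $G_k(a)=G_k(-a)$ for some $a\in E_kX$ with $\|a\|=R$. For this point, $\|G(a)-G(-a)\|\le2\eta_k$, which tends to zero.

\medskip\noindent
(ii) Let $y\in X$ and $r=\|y-G(0)\|$, and choose $R$ with $R\lip(G)>r$. On $E_kX\cap B_R$ consider the homotopy $h_t(a)=G_k(a)-G_k(-ta)$, $0\le t\le1$. For large $k$ and $\|a\|=R$,
\[
\|h_t(a)\|\ge R\lip(G)-2\eta_k>r.
\]
The map $h_1$ is odd. By homotopy invariance, $h_0$ has odd degree at every point of $E_kX\cap B_r$, in particular at $E_k(y-G(0))$. Thus $G_k(a_k)=E_ky$ for some $a_k\in E_kX\cap B_R$, and
\[
\|G(a_k)-y\|\le\eta_k+\|E_ky-y\|\to0.
\]
Since $\lip(G)>0$, the sequence $a_k$ is Cauchy, and its limit is mapped to $y$. So $G$ is surjective, and it is injective because $\lip(G)>0$.

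\medskip\noindent
(iii) Let $e_1,e_2\in X$ be orthonormal, and let $S:\{e_1\}^\perp\to\{e_1,e_2\}^\perp$ be a linear isometry. Put $K=\{0,e_1,-e_1\}$ and
\[
G^+(te_1+w)=|t|\cos\alpha\;e_1+t\sin\alpha\;e_2+Sw,\qquad w\perp e_1.
\]
Then \eqref{bilip} holds with $m=\sin\alpha$ and $M=1$. Moreover, $G^+(0)=0$, and $G^+(\pm e_1)$ are unit vectors at angle $2\alpha$.

Let $G$ satisfy \eqref{approx}. We may assume $\lip(G)>0$, so that $G_0=G-G(0)$ is a bijection by (ii). Join $G_0(e_1)$ to $G_0(-e_1)$ by the segment to $G^+(e_1)$, the shorter unit circular arc to $G^+(-e_1)$, and a final segment. This path has length at most $2\alpha+4\epsilon$, and all its points have norm at least $1-2\epsilon$.

Its preimage under $G_0$ joins $e_1$ to $-e_1$ and has length at most $(2\alpha+4\epsilon)/\lip(G)$. All points of the preimage have norm at least $\rho=(1-2\epsilon)/\Lip(G)$. The nearest-point projection onto $B_\rho$ is $1$-Lipschitz, and it maps the preimage to a path on the sphere of radius $\rho$ between antipodal points. Such a path has length at least $\pi\rho$. Therefore
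\[
\frac{\pi(1-2\epsilon)}{\Lip(G)}\le\frac{2\alpha+4\epsilon}{\lip(G)}.\qedhere
\]
\end{proof}

\end{document}
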